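# Identification Suffices: Optimal Estimation and Testing in Unconstrained Conditional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional latent factor model in which every asset's pricing error and risk exposures are its own linear functions of $p$ covariates. The available theory assumes a restricted strong convexity condition. We show that this condition never holds when $p\ge2$, and that the nuclear norm estimator can be inconsistent in an identified model. We replace the condition by an eigenvalue gap that is necessary for stable identification, and prove that the gap is also sufficient: a polynomial-time estimator attains the minimax rate $p/T+1/N$. Covariates may be persistent, common to all assets, or driven by past returns, and risk premia and volatilities may depend on them. We also obtain asymptotically exact tests of zero pricing errors and of the specification of exposures. The first attains the optimal detection rate. For general covariates, $p$ may grow as a power of $T$. With a few macro variables and many independent characteristics, the estimation result allows $p$ to grow almost as fast as $T$.

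## 1 Introduction

A characteristic may predict returns because it measures risk or because it measures mispricing. To separate the two, Chen (2022) studies the conditional factor model

$$y_{it}=x_{it}'a_i+x_{it}'B_if_t+\varepsilon_{it},\qquad i\le N,\ t\le T. \tag{1}$$

Here $y_{it}$ is an excess return, $x_{it}$ is a $p$-vector of covariates known before date $t$, and $f_t$ is a $K$-vector of latent factors. Both the pricing error $x_{it}'a_i$ and the exposures $B_i'x_{it}$ have asset-specific coefficients.

Chen estimates the matrix $\Pi$ with blocks $a_i+B_if_t$ by nuclear norm regularization. Primitive conditions are given when the non-constant covariates have the same coefficients for all assets. For the unconstrained model, restricted strong convexity is assumed. Tests of zero pricing errors and of the specification of exposures are left open.

The difficulty in (1) is that a common movement in the covariates changes all exposures at once, and so resembles a change in the factors. We determine when the two can be separated, and show how to separate them. There are three contributions.

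First, we show that Chen's convexity condition fails for every design with $p\ge2$. We also give an identified model in which the nuclear norm estimator is inconsistent for every penalty level (Proposition 2.1).

Second, and mainly, we show that identification is enough. The relevant condition is a gap in the spectrum of one explicit matrix. Under this condition, boundedness and growth conditions, and the requirement that factors be risky, a polynomial-time estimator recovers $K$, the pricing errors, the loadings and the factors, and estimates $\Pi$ at the minimax rate (Theorems 4.1–4.3). Theorem 4.1 assumes no stationarity, mixing or cross-sectional independence of the covariates.

The estimator runs the arbitrage argument of Ross (1976) and Chamberlain and Rothschild (1983) backwards. Hypothetical expected returns permit only a bounded Sharpe ratio exactly when they lie in the span of the exposures. We therefore estimate the loadings by the directions with the *smallest* maximal Sharpe ratio. This is an eigenvalue problem, because Cramer's rule makes suitably scaled hedge portfolios polynomial in the covariates.

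Third, we construct the tests that Chen asks for (Theorem 6.1). The pricing test detects a mean squared coefficient $\|a\|^2/N$ of any order above $\sqrt{p/N}/T$. This is optimal, and is far below the estimation error.

The closest work on heterogeneous coefficients needs more structure. Chernozhukov et al. (2018) conduct inference on low-rank slopes. They assume restricted strong convexity and covariates with a serially independent idiosyncratic part. Pelger and Xiong (2022) allow nonparametric dependence on a scalar state, and recover factors up to a state-dependent rotation. Gagliardini et al. (2016) and Pesaran and Yamagata (2024) observe the factors. In Kelly et al. (2019), Chen et al. (2021), Choi and Yuan (2025), and Beney and Filipović (2026), all assets share one exposure function.

Several ingredients have precedents. Bach (2008) shows that the behavior of nuclear norm regularization depends on the design. For missing data, our condition is a quantitative relative of the rank conditions of Singer and Cucuringu (2010) and Pimentel-Alarcón et al. (2015). Ling and Strohmer (2018) linearize one-factor bilinear problems by inverting the factor, and our instrument $\xi_t$ in Appendix B plays a similar role for any $K$. Kernel-managed portfolios appear in Kozak (2020). Refining a spectral estimate locally is standard (Chi et al., 2019), as is recentering a quadratic form to test many restrictions (Anatolyev and Sølvsten, 2023). To our knowledge, the spectral estimator and the sufficiency theorem are new.

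Section 2 discusses examples and identification. Sections 3 and 4 give the estimator and its theory, and Section 5 returns to the examples. Section 6 develops the tests, and Section 7 concludes. Proofs are in the appendices.

## 2 Nested Models and Identification

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The matrix $M_A$ projects onto the orthogonal complement of the columns of $A$. Positive constants $c,C$ may change between occurrences. Limits are taken as $(N,T)\to\infty$ with $K\ge1$ fixed, and "w.p.a.1" means with probability approaching one.

Stack the $a_i$ and $B_i$ into the $Np\times(K+1)$ matrix $\Theta=(a,B)$. Let $X_t$ be the $N\times Np$ block-diagonal matrix with blocks $x_{it}'$. With $g_t=(1,f_t')'$ and $F=(f_1,\dots,f_T)'$,

$$y_t=X_t\Theta g_t+\varepsilon_t,\qquad \Pi=a1_T'+BF'.$$

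Put $G_t=X_t'X_t$, $\beta_t=X_tB$, $Q_t=\beta_t'\beta_t/N$ and $M_t=M_{\beta_t}$.

**Example 2.1 (State-varying models).** Here $x_{it}=h_t$ is a vector of functions of macro variables. No covariate varies across assets.

**Example 2.2 (Macro variables and characteristics).** Here $x_{it}=(h_t',w_{it}')'$, where $w_{it}$ contains characteristics. It may include lagged returns and interactions with $h_t$.

Unbalanced panels are covered by setting $y_{it}$, $x_{it}$ and $\varepsilon_{it}$ to zero in missing cells, provided absence is known in advance.

Let $(\mathcal F_t)$ be a filtration such that $X_t$ is $\mathcal F_{t-1}$-measurable and $(f_t,\varepsilon_t)$ is $\mathcal F_t$-measurable. Write $E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

**Assumption 2.1.**

(i) $\Theta$ is nonrandom, $B'B/N=I_K$, $a'B=0$, and $\max_i\|(a_i,B_i)\|_F\le C$.

(ii) $\|f_t\|\le C$ and $\mathrm{Var}(f_t\mid\mathcal F_{t-1})\succeq cI_K$.

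(iii) $E[\exp(u'\varepsilon_t)\mid\mathcal F_{t-1},f_t]\le\exp(C\|u\|^2)$ for all $u\in\mathbb R^N$.

(iv) W.p.a.1,
$$\max_{i,t}\|x_{it}\|^2\le Cp,\quad \Big\|\frac1T\sum_tG_t\Big\|\le C,\quad \max_t\|X_t\Theta\|^2\le CN,\quad \min_t\lambda_{\min}(Q_t)\ge c.$$

Part (ii) says that the factors are risky. Their conditional means and variances may otherwise depend on the past in any way. Part (iii) allows heteroskedasticity and weak cross-sectional dependence. The last bound in (iv) says that the factors are strong at each date.

Define
$$J=\frac1T\sum_tX_t'M_tX_t,\qquad \kappa=\min\{b'Jb:\ \|b\|=1,\ B'b=0\}.$$
Since $JB=0$, $\kappa$ is the $(K+1)$th smallest eigenvalue of $J$.

**Assumption 2.2.** $\kappa\ge c$ w.p.a.1.

To see why this is needed, take a unit vector $b\perp B$. Replace $a$ by $a+\tau b$, and $f_t$ by $f_t-\tau(\beta_t'\beta_t)^{-1}\beta_t'X_tb$. The columns $\Delta_t$ of the resulting change in $\Pi$ satisfy

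$$\sum_t\|X_t\Delta_t\|^2=T\tau^2\,b'Jb,\qquad \sum_t\|\Delta_t\|^2\ge T\tau^2. \tag{2}$$

If $Jb=0$ for a nonrandom $b$, the two parameter values generate identical data. The shift in $f_t$ is predictable, so both satisfy Assumption 2.1 for small $\tau$, and the model is not identified.

More generally, call the model *stably identified* if the squared change in $\Pi$ is at most a constant times the squared change in fitted returns. By (2), that constant is at least $1/\kappa$. Assumption 2.2 is therefore necessary for stable identification.

Chen's Assumption 5.1(i) instead requires $\sum_t\|X_t\Delta_t\|^2\ge c\|\Delta\|_F^2$ on the cone

$$\|\mathcal P(\Delta)\|_*\le3\|\Delta-\mathcal P(\Delta)\|_*,\qquad \mathcal P(\Delta)=M_\Pi\Delta M_{\Pi'}. \tag{3}$$

**Proposition 2.1.** (i) If $p\ge2$ and $\Pi\ne0$, then for any covariates the cone (3) contains a $\Delta\neq0$ with $X_t\Delta_t=0$ for all $t$.

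(ii) There is a state-varying model with $p=2$ and $K=1$, satisfying Assumptions 2.1 and 2.2, with the following property. For every realization of the errors and every $\mu>0$, every minimizer $\Pi^\mu$ of $\frac12\sum_t\|y_t-X_t\Gamma_t\|^2+\mu\|\Gamma\|_*$ satisfies $\|\Pi^\mu-\Pi\|_F\ge10^{-3}\sqrt{NT}$.

Thus Chen's Corollary 5.1 has no instance with $p\ge2$. The proposition does not concern the constrained models in that paper.

## 3 Estimation Strategy

Fix an integer $L\ge K$. A *dictionary* is an observed $\mathcal F_{t-1}$-measurable vector $\psi_t$ whose first entry is one. The *universal dictionary* is

$$\psi_t=\big(1,\ \mathrm{vec}(x_{1t}x_{1t}')'/\sqrt N,\ \dots,\ \mathrm{vec}(x_{Nt}x_{Nt}')'/\sqrt N\big)'.$$

**Step 1 (Spectral estimate).** Let $\phi_t=\psi_t^{\otimes L}$ and $\chi_t=\psi_t^{\otimes(L+1)}$. For $\lambda>0$, define

$$z_t=\begin{pmatrix}\phi_t\otimes X_t'y_t/\sqrt N\\ \chi_t\end{pmatrix},\quad A=\frac1T\sum_t\begin{pmatrix}\phi_t\otimes G_t\\0\end{pmatrix},\quad \hat S=A'\Big(\frac1T\sum_tz_tz_t'+\lambda I\Big)^{-1}A.$$

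Let $\hat K$ be the number of eigenvalues of $\hat S$ below $\lambda^{-1/2}$. Let the columns of $\tilde B/\sqrt N$ be corresponding orthonormal eigenvectors.

To interpret $\hat S$, write $u_t=W\phi_t$. Then

$$b'\hat Sb=\max_{(W,v)\neq0}\frac{\big(\frac1T\sum_tu_t'G_tb\big)^2}{\frac1T\sum_t\big(u_t'X_t'y_t/\sqrt N-v'\chi_t\big)^2+\lambda(\|W\|_F^2+\|v\|^2)}. \tag{4}$$

Consider the portfolio with weights $X_tu_t/\sqrt N$. The numerator is its squared average expected return if expected returns were $\sqrt NX_tb$. The denominator is its realized risk around the forecast $v'\chi_t$, plus a ridge penalty. So (4) is a maximal squared Sharpe ratio.

The tensor powers need not be formed. With $k_{ts}=\psi_t'\psi_s$, the Woodbury identity gives

$$\lambda\hat S=\frac1{T^2}\sum_{t,s}k_{ts}^LG_tG_s-V(\Omega+\lambda TI_T)^{-1}V', \tag{5}$$

where $\Omega_{ts}=k_{ts}^Ly_t'X_tX_s'y_s/N+k_{ts}^{L+1}$ and the $s$th column of $V$ is $\sum_tk_{ts}^LG_tX_s'y_s/(T\sqrt N)$.

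**Step 2 (Local least squares).** Fix a constant $R$ that exceeds the upper bounds in Assumption 2.1(i)–(ii) by at least one, and a radius $\rho>0$. Let $\mathcal C$ be the convex set of $\vartheta=(a^\circ,B^\circ,F^\circ)$ such that

$$\tilde B'(a^\circ,B^\circ)=(0,NI),\quad \|a^\circ\|\le R\sqrt N,\quad \|B^\circ-\tilde B\|_F\le\rho\sqrt N,\quad \max_t\|f_t^\circ\|\le R.$$

Let $\mathcal L(\vartheta)=\frac12\sum_t\|y_t-X_t(a^\circ+B^\circ f_t^\circ)\|^2$. Take any $\check\vartheta=(\check a,\hat B,\check F)\in\mathcal C$ with

$$\max_{\vartheta\in\mathcal C}\ \langle\nabla\mathcal L(\check\vartheta),\check\vartheta-\vartheta\rangle\le1. \tag{6}$$

This asks only for an approximate stationary point, which the Frank–Wolfe method provides. Finally, put $\hat s=(\hat B'\hat B)^{-1}\hat B'\check a$ and

$$\hat a=\check a-\hat B\hat s,\qquad \hat f_t=\check f_t+\hat s,\qquad \hat\Pi=\hat a1_T'+\hat B\hat F'.$$

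## 4 Asymptotic Analysis

Let $\delta^2=p/T+1/N$.

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold. Use the universal dictionary with
$$\lambda=\frac{p^{2L+2}\log N}{T}+\frac{\log T}{N},\qquad \rho^2=\sqrt{\lambda/p},$$
and assume $p\lambda\to0$.

(i) $P(\hat K=K)\to1$ and $\|M_B\tilde B\|_F^2/N=O_p(\lambda)$.

(ii) The matrix $H=(\tilde B'B/N)^{-1}$ satisfies $H'H\to_pI_K$, and
$$\frac{\|\hat\Pi-\Pi\|_F^2}{NT}+\frac{\|\hat a-a\|^2}{N}+\frac{\|\hat B-BH\|_F^2}{N}+\frac{\|\hat F-F(H')^{-1}\|_F^2}{T}=O_p(\delta^2).$$

(iii) W.p.a.1, the estimator is computable in a number of operations polynomial in $(N,p,T)$.

The rotation $H$ does not depend on the date or the state. The power of $p$ in $\lambda$ is the cost of using a dictionary that works for all covariates, and it does not enter the final rate. Smaller dictionaries can reduce this cost.

**Assumption 4.1.** There is a linear map $\mathcal G$ with $\|\mathcal G(\psi)\|_F\le C\|\psi\|$ for all $\psi$, and there are numbers $r\ge1$ and $\eta\ge0$, such that the errors $D_t=G_t\Theta/\sqrt N-\mathcal G(\psi_t)$ satisfy, w.p.a.1,
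$$\max_t\|\psi_t\|^2\le r,\qquad \max_t\|\Theta'D_t\|\le\eta\sqrt N,\qquad \Big\|\frac1T\sum_tD_tD_t'\Big\|\le\eta^2.$$

We also measure how much of the design a fraction $u$ of the dates can carry:
$$\omega(u)=\max\Big\{\Big\|\frac1T\sum_ts_tG_t\Big\|:\ 0\le s_t\le1,\ \frac1T\sum_ts_t\le u\Big\}.$$

**Theorem 4.2.** Suppose Assumptions 2.1, 2.2 and 4.1 hold. Assume $\lambda\to0$, $\lambda=o(\rho^2)$, $\omega(\rho^2)\to_p0$, and
$$\frac{r^L(p+r)}T+\frac{p\log(Np)}T+\frac{\log T}N+\eta^2=O(\lambda).$$
Then conclusions (i) and (ii) of Theorem 4.1 hold.

The rate cannot be improved for any design. By a *Gaussian design* we mean nonrandom covariates and $B$ that satisfy Assumption 2.1 with $a=0$, together with i.i.d. $N(0,1)$ errors independent of the factors.

**Theorem 4.3.** Fix a Gaussian design with $p+\log N=o(T)$ and $\log T=o(N)$. There is $c>0$ such that every estimator $\hat\Pi$ satisfies
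$$\sup P\big(\|\hat\Pi-\Pi\|_F^2\ge cNT\delta^2\big)\to1.$$
The supremum is over the $a$ and the laws of $F$ allowed by Assumption 2.1, with sufficiently loose constants.

## 5 Revisiting Nested Models

### 5.1 Example 2.1

Let $p$ be fixed and $c\le\|h_t\|\le C$. Suppose the empirical distribution of $h_t$ converges weakly, in probability, to a law $\mathsf P$. Let $\mathbf B$ be the $N\times pK$ matrix with rows $\mathrm{vec}(B_i)'/\sqrt N$. Call $\mathsf P$ *decomposable* if its support lies in $U_1\cup U_2$ for nonzero subspaces with $U_1\oplus U_2=\mathbb R^p$.

**Corollary 5.1.** Suppose Assumption 2.1(i)–(iii) holds, $\lambda_{\min}(\mathbf B'\mathbf B)\ge c$, and $\log N/T+\log T/N\to0$. If $\mathsf P$ is decomposable, then $\kappa\to_p0$. Otherwise Assumption 2.2 and the conclusions of Theorem 4.1 hold.

Regime dummies are decomposable. A polynomial basis $h=(1,z,\dots,z^{p-1})'$ is not, provided $z$ has at least $p+1$ support points. Indeed, any $p$ such vectors are independent, so $U_1\cup U_2$ contains at most $p$ of them.

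### 5.2 Example 2.2

Let $h_t$ be bounded and of fixed dimension, with $\lambda_{\min}(\sum_th_th_t'/T)\ge c$ w.p.a.1. Let the $w_{it}$ be independent of each other and of $(h_t)$. Suppose they are uniformly sub-Gaussian with mean zero, identity covariance, and $\|w_{it}\|^2\le Cp$. Let $B^w$ collect the rows of $B$ that multiply characteristics.

**Corollary 5.2.** Suppose Assumption 2.1(i)–(iii) holds, $\lambda_{\min}(B^{w\prime}B^w/N)\ge c$, and
$$\lambda=\frac{p\log(Np)}T+\frac{\log T}N\to0.$$
Then Assumption 2.2 holds. With $\psi_t=(1,\mathrm{vec}(h_th_t')')'$ and $\rho^2=\sqrt\lambda$, so do the conclusions of Theorem 4.1.

Here $p$ can be as large as $T$, up to logarithms.

## 6 Testing Pricing Errors and Exposures

Let $\mathcal A$ and $\mathcal B$ be subspaces of $\mathbb R^{Np}$, with $\mathcal A=\{0\}$ or $\mathcal A\supset\mathcal B$. Let $\mathcal D$ be the space of $Np\times(K+1)$ matrices with first column in $\mathcal A$ and the other columns in $\mathcal B$. Let $m$ be its codimension. We test
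$$H_0:\ \Theta\in\mathcal D.$$
Zero pricing errors correspond to $\mathcal A=\{0\}$ and $\mathcal B=\mathbb R^{Np}$. Homogeneous exposures correspond to $\mathcal A=\mathbb R^{Np}$ and $\mathcal B=\{1_N\otimes b:b\in\mathbb R^p\}$. Partial homogeneity and exclusion of covariates are also covered.

Assign each cell $(i,t)$ to a pilot sample or a test sample by an independent fair coin. Run Steps 1 and 2 with the test cells treated as missing, and let $\check g_t=(1,\check f_t')'$. On the test cells, fit the linear regression

$$y_{it}\approx x_{it}'(\Xi_i\check g_t+\hat B_i\varphi_t)\quad\text{subject to}\quad\tilde B'\Xi=(0,NI), \tag{7}$$

with coefficients $\Xi$ and $(\varphi_t)$. Let $\mathrm{RSS}_1$ be its residual sum of squares. Let $\mathrm{RSS}_0$ be the same quantity under the additional constraint $\Xi\in\mathcal D$.

Let $P$ be the unrestricted hat matrix minus the restricted one. Index the test cells by $j$, and let $\hat\varepsilon_j$ be the residual from the pilot fit $\hat\Pi$. Define

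$$Z=\frac{\mathrm{RSS}_0-\mathrm{RSS}_1-\sum_jP_{jj}\hat\varepsilon_j^2}{\big(2\sum_{j\ne k}P_{jk}^2\hat\varepsilon_j^2\hat\varepsilon_k^2\big)^{1/2}},$$

with $Z=\infty$ if the constraints are incompatible. We reject for large $Z$.

**Assumption 6.1.** Given all covariates and factors, the $\varepsilon_{it}$ are independent, with mean zero, variances at least $c$, and fourth moments at most $C$.

**Theorem 6.1.** Suppose the conditions of Theorem 4.1 and Assumption 6.1 hold, and $Np^3/T+pT/N=o(\sqrt m)$.

(i) Under $H_0$, $Z\to_dN(0,1)$.

(ii) If $T\min_{\Xi\in\mathcal D}\|\Theta-\Xi\|_F^2/\sqrt m\to\infty$, then $Z\to_p\infty$.

(iii) Consider $H_0:a=0$ in any Gaussian design, and let $\epsilon_N\to0$. For every test, the worst-case power over $\{a:T\|a\|^2\ge\epsilon_N\sqrt{Np}\}$ exceeds the size by at most $o(1)$.

When $m\asymp Np$, the additional rate condition reads $Np^5=o(T^2)$ and $pT^2=o(N^3)$. If $N\asymp T$, it already follows from the conditions of Theorem 4.1.

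## 7 Concluding Remarks

In the unconstrained conditional factor model with risky factors, the condition needed for stable identification also delivers tractable rate-optimal estimation and a rate-optimal pricing test. Nuclear norm regularization does not have this property.

Some limitations remain. The number of factors is fixed. The tests, unlike the estimator, require strictly exogenous errors. For unrestricted covariates we need roughly $p^{2L+3}\ll T$ and $p\ll N$, and we do not know whether a polynomial-time method can avoid an exponent that grows with $K$. We have not studied finite-sample performance.

## Appendix A: Proof of Proposition 2.1

(i) Let $v$ be a unit right singular vector of $\Pi$ with nonzero singular value. Let $U\subset\mathbb R^{Np}$ be the plane spanned by the first two coordinates of asset 1. Let $O_t$ project onto $U\cap\ker X_t$, which is nonzero.

The matrix $\sum_tv_t^2O_t$ has range in $U$ and trace at least one. So some unit $u$ has $s=\sum_tv_t^2u'O_tu\ge1/2$. Set $\Delta_t=v_tO_tu$. Then $X_t\Delta_t=0$, $\|\Delta\|_F^2=s$, and $\Delta$ has rank at most two. Hence $\|\mathcal P(\Delta)\|_*\le\sqrt{2s}\le2s$. Since $\mathcal P(\Delta)v=0$, we also have $\|\Delta-\mathcal P(\Delta)\|_*\ge u'\Delta v=s$. Thus (3) holds.

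(ii) Let $N$ be even and $T$ a multiple of 8. Let $x_{it}=(1,z_t)'$, where the nonrandom scalar $z_t$ equals $-2,0,2$ with frequencies $1/8,3/4,1/8$. Let $a=0$, let the $f_t$ be independent random signs, and let
$$B_i=\big(1,\ \tfrac14+\tfrac{(-1)^i}{50}\big)'.$$
After rescaling $B$ and $f_t$, Corollary 5.1 and its proof verify the assumptions. The matrix $\Pi$ has rank one, and $\|\Pi\|_*\ge\sqrt{17NT/16}>1.03\sqrt{NT}$.

Define $\Gamma$ by its blocks
$$\Gamma_{it}=\begin{pmatrix}1\\1/8\end{pmatrix}\frac{1+z_t/4}{1+z_t/8}f_t+\begin{pmatrix}0\\(-1)^i/50\end{pmatrix}f_t.$$
Then $X_t\Gamma_t=X_t\Pi_t$ for all $t$, and
$$\frac{\|\Gamma\|_*}{\sqrt{NT}}\le\sqrt{\frac{65}{64}\Big(\frac34+\frac9{50}+\frac1{18}\Big)}+\frac1{50}<1.021.$$

We may assume $\Pi^\mu\ne0$. By optimality, the matrix $Y$ with columns $X_t'(y_t-X_t\Pi_t^\mu)/\mu$ is a subgradient of the nuclear norm at $\Pi^\mu$. Its form gives $\langle Y,\Gamma-\Pi\rangle=0$.

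Let $\Pi^1$ be the leading term of the singular value decomposition of $\Pi^\mu$, and let $e=\|\Pi^\mu-\Pi\|$. Then $\|Y\|\le1$ and $\langle Y,\Pi^1\rangle=\|\Pi^\mu\|\ge\|\Pi\|_*-e$. The matrix $\Pi^1-\Pi$ has rank at most two and norm at most $2e$. Therefore
$$\|\Gamma\|_*\ge\langle Y,\Gamma\rangle=\langle Y,\Pi\rangle\ge\|\Pi\|_*-5e,$$
and $e\ge10^{-3}\sqrt{NT}$. ∎

## Appendix B: Proofs of Theorems 4.1 and 4.2

Write $\bar\Theta=\Theta/\sqrt N$, $\bar B=B/\sqrt N$, and $\mathcal E=(X_1'\varepsilon_1,\dots,X_T'\varepsilon_T)$.

The date-by-date bounds on $X_t$ and $\psi_t$ concern predictable quantities. In martingale arguments we multiply the $t$th summand by the indicator that these bounds hold at $t$. This preserves the martingale property and changes nothing w.p.a.1.

**Proof of Theorem 4.2.** Parts 1–3 prove conclusion (i), and Parts 4–5 prove conclusion (ii).

*Part 1: $\hat S$ is bounded on the span of $B$.* Let
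$$\xi_t=\mathrm{Var}(f_t\mid\mathcal F_{t-1})^{-1}(f_t-E_{t-1}f_t).$$
Then $\|\xi_t\|\le C$, $E_{t-1}\xi_t=0$, and $E_{t-1}[y_t\xi_t']=X_tB$. Consequently
$$A\bar B=\frac1T\sum_tE_{t-1}[z_t\xi_t']=\frac1T\sum_tz_t\xi_t'-\zeta,$$
where $\zeta$ is an average of martingale differences. Since $E_{t-1}\|z_t\|^2\le Cr^L(p+r)$, we have $\|\zeta\|_F^2=O_p(\lambda)$. For every $\theta$, Cauchy–Schwarz gives
$$\|\theta'A\bar B\|\le C\Big(\frac1T\sum_t(\theta'z_t)^2\Big)^{1/2}+\|\theta\|\|\zeta\|_F.$$
Taking $\theta=(\mathrm{vec}(W)',-v')'$ in (4) yields
$$\|\bar B'\hat S\bar B\|=O_p(1). \tag{B.1}$$

*Part 2: $\hat S$ is large on the orthogonal complement.* Fix a unit $b\perp B$. The bounds below hold on an event that does not depend on $b$ and has probability approaching one.

Write $\mathcal G(\psi_t)=(\gamma_t,\Gamma_t)$, where $\gamma_t$ is the first column. Define
$$\tilde Q_t=\Gamma_t'\bar B,\quad s_t=\det\tilde Q_t,\quad \nu_t=\mathrm{adj}(\tilde Q_t)\Gamma_t'b,\quad u_t=s_tb-\bar B\nu_t.$$
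The adjugate identity gives $\Gamma_t'u_t=0$. Since $\|\tilde Q_t-Q_t\|\le\eta\to0$, we have $c\le s_t\le C$. Also $\|\Gamma_t'b\|\le C\|X_tb\|+\|D_t'b\|$. Assumptions 2.1(iv) and 4.1 therefore give
$$\frac1T\sum_t\|\nu_t\|^2\le C,\qquad \frac1T\sum_t\|D_t'u_t\|^2\le C\eta^2. \tag{B.2}$$

Every entry of $\tilde Q_t$, $\Gamma_t'b$, $\gamma_t'b$ and $\gamma_t'\bar B$ is a linear form in $\psi_t$. Its coefficient vector does not depend on $t$ and has norm at most $C$. Thus $u_t$ is a sum of boundedly many terms, each a unit vector times $K$ such forms. Likewise $u_t'\gamma_t$ is a bounded sum of products of $K+1$ such forms. Padding with the first entry of $\psi_t$, we obtain
$$u_t=W\phi_t,\qquad u_t'\gamma_t=v'\chi_t,\qquad \|W\|_F+\|v\|\le C.$$

Insert this pair in (4). Because $\Gamma_t'u_t=0$,
$$\frac{u_t'X_t'y_t}{\sqrt N}-v'\chi_t=u_t'D_tg_t+\frac{s_tb'X_t'\varepsilon_t}{\sqrt N}-\frac{\nu_t'\beta_t'\varepsilon_t}{N}.$$
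By (B.2) and Lemma B.2, the mean square of this expression is at most
$$C\Big(\eta^2+\frac{\|\mathcal E\|^2}{NT}+\frac{\max_t\|\beta_t'\varepsilon_t\|^2}{N^2}\Big)\le C\lambda.$$
So the denominator in (4) is at most $C\lambda$.

For the numerator, use $M_tX_tu_t=s_tM_tX_tb$ and $\|\bar B'G_tu_t\|\le\|D_t'u_t\|$ to get
$$s_tu_t'G_tb=\|X_tu_t\|^2+u_t'G_t\bar B\nu_t\ge s_t^2\|M_tX_tb\|^2-\|D_t'u_t\|\|\nu_t\|.$$
Dividing by $s_t$ and averaging gives $\frac1T\sum_tu_t'G_tb\ge c\kappa-C\eta$, which is bounded away from zero. Hence, w.p.a.1,
$$b'\hat Sb\ge c/\lambda\quad\text{for all unit }b\perp B. \tag{B.3}$$

*Part 3: Eigenvectors.* By (B.1), (B.3) and the Courant–Fischer theorem, the $K$ smallest eigenvalues of $\hat S$ are $O_p(1)$. The others are at least $c/\lambda$ w.p.a.1. So $\hat K=K$ w.p.a.1. For a column $b$ of $\tilde B/\sqrt N$,
$$\sqrt{c/\lambda}\,\|M_Bb\|\le\|\hat S^{1/2}M_Bb\|\le\|\hat S^{1/2}b\|+\|\hat S^{1/2}\bar B\|=O_p(1).$$
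This proves (i).

*Part 4: A feasible version of the truth.* We have $(H'H)^{-1}=I_K-\tilde B'M_B\tilde B/N=I_K+O_p(\lambda)$. Since $a\perp B$, the vector $s=\tilde B'a/N$ is $O_p(\sqrt\lambda)$. Define
$$B^*=BH,\qquad a^*=a-B^*s,\qquad f_t^*=H^{-1}f_t+s, \tag{B.4}$$
and put $\Theta^*=(a^*,B^*)$ and $g_t^*=(1,f_t^{*\prime})'$.

Then $\Theta^*g_t^*=\Theta g_t$ and $\tilde B'\Theta^*=(0,NI)$. Moreover, $g_t^*=Ug_t$ and $\Theta=\Theta^*U$ for a matrix $U$ whose singular values are $1+o_p(1)$. Finally, $\|B^*-\tilde B\|_F^2=N\,\mathrm{tr}(H'H-I_K)=O_p(N\lambda)$. Since $\lambda=o(\rho^2)$, the point $(a^*,B^*,F^*)$ lies in $\mathcal C$ w.p.a.1.

*Part 5: Stationary points are accurate.* Let $\Delta=(\Delta_a,\Delta_B)=(\check a,\hat B)-\Theta^*$ and $e_t=\check f_t-f_t^*$. Note that $\tilde B'\Delta=0$. Put
$$d^2=\frac{\|\Delta\|_F^2}N+\frac1T\sum_t\|e_t\|^2,\qquad \ell_t=X_t(\Delta g_t^*+B^*e_t),\qquad q_t=X_t\Delta_Be_t.$$
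Evaluating (6) at $(a^*,B^*,F^*)$ gives $\sum_t(\ell_t+q_t-\varepsilon_t)'(\ell_t+2q_t)\le1$. Therefore
$$\frac12\sum_t\|\ell_t\|^2\le1+\frac52\sum_t\|q_t\|^2+\Big|\sum_t\varepsilon_t'\ell_t\Big|+2\Big|\sum_t\varepsilon_t'q_t\Big|.$$

By Lemma B.3, the left side is at least $cNTd^2$. By Lemma B.2,
$$\Big|\sum_t\varepsilon_t'\ell_t\Big|\le C\sqrt N\,d\,\Big\|\sum_tX_t'\varepsilon_tg_t'\Big\|_F+C\sqrt T\,d\,\Big(\sum_t\|\beta_t'\varepsilon_t\|^2\Big)^{1/2}=NTd\,O_p(\delta),$$
$$\Big|\sum_t\varepsilon_t'q_t\Big|\le\|\mathcal E\|\sqrt{NT}\,d^2=NTd^2\,o_p(1).$$
Next, $\|q_t\|^2\le\|e_t\|^2\,\mathrm{tr}(\Delta_B'G_t\Delta_B)$ and $\|e_t\|\le2R$. So $\sum_t\|q_t\|^2\le4R^2T\omega(d^2)\|\Delta_B\|_F^2$. Combining these bounds, w.p.a.1,
$$d^2\le C\omega(d^2)\frac{\|\Delta_B\|_F^2}N+O_p(\delta^2). \tag{B.5}$$

We use (B.5) twice. First, $\omega\le C$, $\|\Delta_B\|_F^2\le4N\rho^2$ and $\delta^2=o(\rho^2)$ give $d^2\le C\rho^2$ w.p.a.1. Second, $\omega(Cu)\le C\omega(u)$ for $C\ge1$, so $\omega(d^2)=o_p(1)$. Now (B.5) gives
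$$d=O_p(\delta). \tag{B.6}$$

The columns of $\hat\Pi-\Pi$ are $\Delta\check g_t+B^*e_t$, and $\hat B-BH=\Delta_B$. This gives two of the four bounds. Since $(B^{*\prime}B^*)^{-1}B^{*\prime}a^*=-s$, (B.6) implies $\hat s=-s+O_p(\delta)$. Comparing $\hat a=\check a-\hat B\hat s$ with $a=a^*+B^*s$, and $\hat f_t=\check f_t+\hat s$ with $H^{-1}f_t=f_t^*-s$, gives the other two. ∎

**Proof of Theorem 4.1.** View the entries of $\psi$ after the first as $p\times p$ matrices $\Psi_1,\dots,\Psi_N$. Let $\mathcal G(\psi)$ have blocks $\Psi_i(a_i,B_i)$. Then Assumption 4.1 holds with $\eta=0$ and $r=O(p^2)$.

The condition $p\lambda\to0$ forces $p\le N$ eventually, so $\log(Np)\le2\log N$. Also $\omega(\rho^2)\le Cp\rho^2=C\sqrt{p\lambda}$ and $\lambda/\rho^2=\sqrt{p\lambda}$. Theorem 4.2 now gives (i) and (ii).

For (iii), Step 1 is an eigendecomposition of (5). In Step 2, $\mathcal C$ is a product of Euclidean balls in affine subspaces, so the maximizer in (6) is explicit. W.p.a.1, a polynomial $\Lambda\ge1$ in $(N,p,T)$ bounds both $\mathcal L$ and $\mathrm{diam}(\mathcal C)^2\|\nabla^2\mathcal L\|$ on $\mathcal C$. While (6) fails, moving a fraction $1/\Lambda$ towards its maximizer lowers $\mathcal L$ by at least $1/(2\Lambda)$. So at most $2\Lambda^2$ iterations are needed. ∎

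### B.1 Technical Lemmas

**Lemma B.1.** Let $A_t$ be adapted $n\times n$ matrices with $0\preceq A_t\preceq lI$ and $n\to\infty$. Suppose $\|\frac1T\sum_tE_{t-1}A_t\|\le v$ w.p.a.1. Then, w.p.a.1,
$$\Big\|\frac1T\sum_t(A_t-E_{t-1}A_t)\Big\|\le C\Big(\sqrt{\frac{vl\log n}T}+\frac{l\log n}T\Big).$$
In particular, $\|\frac1T\sum_tA_t\|\le C(v+l\log n/T)$ w.p.a.1.

*Proof.* For symmetric martingale differences with $\|Y_t\|\le l$, Tropp (2011, Theorem 1.2) gives
$$P\Big(\Big\|\sum_tY_t\Big\|\ge x,\ \Big\|\sum_tE_{t-1}Y_t^2\Big\|\le\sigma^2\Big)\le2n\exp\Big(-\frac{x^2/2}{\sigma^2+lx/3}\Big).$$
Take $Y_t=A_t-E_{t-1}A_t$, and use $E_{t-1}Y_t^2\preceq l\,E_{t-1}A_t$. ∎

In the next two lemmas, Assumption 2.1 holds, $p\log(Np)=o(T)$, and $\log T=o(N)$.

**Lemma B.2.** W.p.a.1,
$$\frac{\|\mathcal E\|^2}{NT}\le C\Big(\frac1N+\frac{p\log(Np)}T\Big),\qquad \max_t\|\beta_t'\varepsilon_t\|^2\le CN\log T.$$
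Moreover, $\|\sum_tX_t'\varepsilon_tg_t'\|_F^2=O_p(NpT)$ and $\sum_t\|\beta_t'\varepsilon_t\|^2=O_p(NT)$.

*Proof.* Given $(\mathcal F_{t-1},f_t)$, the vector $\varepsilon_t$ has mean zero and covariance at most $CI$. A net argument gives $P(\|\varepsilon_t\|^2>CN)\le e^{-N}$, so $\max_t\|\varepsilon_t\|^2\le CN$ w.p.a.1.

For the first claim, apply Lemma B.1 to $A_t=X_t'\varepsilon_t\varepsilon_t'X_t1\{\|\varepsilon_t\|^2\le CN\}/N$, with $l=Cp$ and $v=C/N$. The second claim is a sub-Gaussian union bound. The last two follow from orthogonality of martingale differences, $E_{t-1}\|X_t'\varepsilon_t\|^2\le CNp$, and $E_{t-1}\|\beta_t'\varepsilon_t\|^2\le CN$. ∎

**Lemma B.3.** Suppose also that Assumption 2.2 holds, $\tilde B'\tilde B=NI_K$, and $\|M_B\tilde B\|_F=o_p(\sqrt N)$. Define starred quantities by (B.4). Then w.p.a.1, for all $\Delta$ with $\tilde B'\Delta=0$ and all $(e_t)$,
$$\sum_t\|X_t(\Delta g_t^*+B^*e_t)\|^2\ge c\Big(T\|\Delta\|_F^2+N\sum_t\|e_t\|^2\Big).$$

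*Proof.* Let $\ell_t=X_t(\Delta g_t^*+B^*e_t)$. Assumption 2.1(ii) implies $E_{t-1}g_tg_t'\succeq cI$. Lemma B.1, applied to $g_tg_t'\otimes X_t'M_tX_t$ with $l=Cp$ and $v=C$, gives
$$\frac1T\sum_tg_tg_t'\otimes X_t'M_tX_t\succeq cI\otimes J-o_p(1)I.$$
Since $M_t\ell_t=M_tX_t\Delta Ug_t$, it follows that
$$\frac1T\sum_t\|\ell_t\|^2\ge c\kappa\|M_B\Delta\|_F^2-o_p(1)\|\Delta\|_F^2.$$
The projections onto the spans of $B$ and $\tilde B$ differ by $o_p(1)$, and $\tilde B'\Delta=0$. So $\|M_B\Delta\|_F=(1-o_p(1))\|\Delta\|_F$, and $\sum_t\|\ell_t\|^2\ge cT\|\Delta\|_F^2$. Finally,
$$cN\sum_t\|e_t\|^2\le\sum_t\|X_tB^*e_t\|^2\le2\sum_t\|\ell_t\|^2+CT\|\Delta\|_F^2.\qquad∎$$

## Appendix C: Proof of Theorem 4.3

Since $NT\delta^2=Np+T$, it suffices to prove lower bounds of order $Np$ and $T$ separately. Let $f_t^0$ be i.i.d. uniform on $\{-1,1\}^K$.

First take $f_t=f_t^0$ and draw $a\sim N(0,M_B/T)$. W.p.a.1,
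$$\max_i\|a_i\|^2\le C\frac{p+\log N}T=o(1),\qquad \max_t\|X_ta\|^2\le Cp\frac{N+\log T}T=o(N),$$
so the draw is admissible. Given the data and $F$, the posterior of $a$ is Gaussian on $B^\perp$ with precision at most $CT$. By Anderson's inequality, every estimator of $a$ has squared error at least $cNp/T$ w.p.a.1. Now use
$$\|\hat\Pi-\Pi\|_F^2\ge T\|M_B\hat\Pi1_T/T-a\|^2.$$

Next take $a=0$, and add $\sigma_t/\sqrt N$ to the first entry of $f_t^0$, where the $\sigma_t$ are independent random signs. Reveal $f_t^0$. The two possible means of $y_t$ are at distance at most $C$. The posterior log odds of the signs are therefore independent with bounded second moments, and w.p.a.1 at least half of them are bounded by a constant.

The signs are independent under the posterior, so every decoder makes at least $cT$ errors w.p.a.1. The two candidates for $\Pi_t$ are at distance two. Decoding by the candidate nearest to $\hat\Pi_t$ shows that $\|\hat\Pi-\Pi\|_F^2\ge cT$ w.p.a.1. ∎

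## Appendix D: Proofs of Corollaries 5.1 and 5.2

**Proof of Corollary 5.1.** We have $X_t\bar B\nu=\mathbf B(\nu\otimes h_t)$, from which Assumption 2.1(iv) follows.

Arrange $b$ as an $N\times p$ matrix with rows $b_i'$. Write this matrix as $\mathbf B(C_1',\dots,C_K')'+\mathbf b_\perp$, where each $C_k$ is $p\times p$ and $\mathbf B'\mathbf b_\perp=0$. Since $\mathbf B$ is well conditioned,
$$b'Jb\asymp\frac1T\sum_t\Big(\|\mathbf b_\perp h_t\|^2+\sum_k\|M_{h_t}C_kh_t\|^2\Big),$$
$$\|M_Bb\|^2\asymp\|\mathbf b_\perp\|_F^2+\sum_k\min_{\nu\in\mathbb R}\|C_k-\nu I\|_F^2.$$

On $p\times p$ matrices $Y$, the quadratic form $\frac1T\sum_t\|M_{h_t}Yh_t\|^2$ converges to $\int\|M_hYh\|^2d\mathsf P$. The limit vanishes exactly when every support point is an eigenvector of $Y$.

If a nonscalar $Y$ has this property, then $\mathsf P$ is decomposable: take one eigenspace and a complement containing the others. Conversely, if $\mathsf P$ is decomposable, the projection onto $U_1$ along $U_2$ is such a matrix. Taking it as $C_1$, with all other components zero, shows that $\kappa\to_p0$.

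If $\mathsf P$ is not decomposable, the limit form vanishes only on scalar matrices. The support also spans $\mathbb R^p$, so $\int hh'd\mathsf P\succ0$. The two displays then give $\kappa\ge c$ w.p.a.1, and Theorem 4.1 applies. ∎

**Proof of Corollary 5.2.** Condition on $(h_t)$, and let $\bar G_t=EG_t=I_N\otimes\mathrm{diag}(h_th_t',I)$. The map $\mathcal G(\psi_t)=\bar G_t\bar\Theta$ is linear and bounded, $r=O(1)$, and $D_t=(G_t-\bar G_t)\bar\Theta$.

*Assumptions 2.1(iv) and 4.1.* Bernstein's inequality gives $\max_t\|\bar\Theta'D_t\|\le C\sqrt{\log T/N}$ w.p.a.1. Lemma B.1 gives $\|\frac1T\sum_t(G_t-\bar G_t)\|=o_p(1)$. Since $\bar B'\bar G_t\bar B\succeq cI$, Assumption 2.1(iv) follows.

The row blocks of $D_t$ are independent and centered. So $ED_tD_t'$ is block diagonal, and its norm is at most $C/N$ by the fourth-moment bound for sub-Gaussian vectors. Also $\|D_t\|^2\le Cp$ whenever $\|X_t\bar\Theta\|\le C$. Truncating on that event and applying Lemma B.1 gives Assumption 4.1 with $\eta^2=O(\lambda)$.

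*The function $\omega$.* Let $k=\lceil\rho^2T\rceil$. Then
$$\omega(\rho^2)\le\frac1T\max_{i,\,|S|=k}\Big\|\sum_{t\in S}x_{it}x_{it}'\Big\|.$$
For a unit $v$, we have $E\exp(c\sum_{t\in S}(v'x_{it})^2)\le2^k$. A union bound over $i$, $S$ and a net of size $9^p$ gives, w.p.a.1,
$$\omega(\rho^2)\le C\{k\log(eT/k)+p+\log N\}/T\to0.$$

*Assumption 2.2.* For a unit $b\perp B$, let $\nu_t=Q_t^{-1}\bar B'G_tb$, with time average $\bar\nu$. Then $\frac1T\sum_t\|\nu_t\|^2\le C$. The bounds above give, uniformly in $b$,
$$b'Jb=q+o_p(1),\qquad q=\frac1T\sum_t(b-\bar B\nu_t)'\bar G_t(b-\bar B\nu_t).$$
Keeping only the characteristic coordinates shows that
$$q\ge\frac1{NT}\sum_t\|B^w(\nu_t-\bar\nu)\|^2\ge\frac cT\sum_t\|\nu_t-\bar\nu\|^2.$$
Since $\|b-\bar B\bar\nu\|\ge1$, $\frac1T\sum_t\bar G_t\succeq cI$ and $\|\bar G_t\|\le C$,
$$c\le\frac1T\sum_t(b-\bar B\bar\nu)'\bar G_t(b-\bar B\bar\nu)\le2q+\frac CT\sum_t\|\nu_t-\bar\nu\|^2\le Cq.$$
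So Theorem 4.2 applies. The proof of Theorem 4.1(iii) is unchanged. ∎

## Appendix E: Proof of Theorem 6.1

Let $\varsigma=Np^3/T+pT/N$. Then $pNT\delta^4\le2\varsigma$ and $2\le\varsigma=o(\sqrt m)$. In particular $m\to\infty$.

Include the coins in $\mathcal F_0$. By Lemma E.1, both samples satisfy Assumptions 2.1 and 2.2. So (B.6) holds for the pilot, and Lemma B.3 holds for the test design. Below, $X_t$ denotes the test design. We condition on the covariates, factors, coins and pilot errors. The test errors remain independent.

*Part 1: Geometry of regression (7).* Let $\mathcal T(\Xi,\varphi)$ stack the vectors $X_t(\Xi\check g_t+\hat B\varphi_t)$. Replacing $(\check g_t,\hat B)$ by $(g_t^*,B^*)$ changes it by a vector of squared norm at most $Cpd^2(T\|\Xi\|_F^2+N\sum_t\|\varphi_t\|^2)$. Since $pd^2=o_p(1)$, Lemma B.3 gives, w.p.a.1,
$$\|\mathcal T(\Xi,\varphi)\|^2\ge c\Big(T\|\Xi\|_F^2+N\sum_t\|\varphi_t\|^2\Big)\quad\text{whenever }\tilde B'\Xi=0. \tag{E.1}$$

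Let $\mathcal V_1$ be the image of $\{\tilde B'\Xi=0\}$ under $\mathcal T$. Let $\mathcal V_0$ be the image when $\Xi\in\mathcal D$ is also imposed. Then $P$ projects onto $\mathcal V_1\cap\mathcal V_0^\perp$. By the injectivity in (E.1), its rank lies between $m-K(K+1)$ and $m$.

For $j=(i,t)$, we have $P_{jj}\le\max_{v\in\mathcal V_1}v_j^2/\|v\|^2\le Cp(1/T+\|\hat B_i\|^2/N)$ by (E.1). Since $\|\hat B_i\|^2\le C+2Nd^2$,
$$\max_jP_{jj}=O_p(p\delta^2)=o_p(1). \tag{E.2}$$

*Part 2: The numerator.* On the test cells,
$$y=\mathcal T(\Theta^*,-e)+q+\varepsilon,\qquad q_t=X_t\Delta_Be_t,\qquad \|q\|^2\le CpNTd^4=O_p(\varsigma).$$
If the constraints are incompatible, the test rejects, and $H_0$ is false because under $H_0$ the matrix $\Theta^*$ satisfies them. Otherwise let $\mu_0$ be any restricted fitted vector that depends only on the conditioning variables. Put $\theta=P\{\mathcal T(\Theta^*,-e)-\mu_0\}$. Then
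$$\mathrm{RSS}_0-\mathrm{RSS}_1=\|\theta+Pq+P\varepsilon\|^2.$$

The norm of $\theta$ is the distance from $\mathcal T(\Theta^*,-e)$ to the restricted affine space. So $\theta=0$ under $H_0$. In general, (E.1) gives
$$\|\theta\|^2\ge cT\,\mathrm{dist}^2(\Theta^*,\mathcal D)\ge cT\,\mathrm{dist}^2(\Theta,\mathcal D). \tag{E.3}$$
For the last inequality, use $\Theta=\Theta^*U$ and $\mathcal DU=\mathcal D$ if $\mathcal A\supset\mathcal B$. If $\mathcal A=\{0\}$, use $\|a\|\le\|a^*\|$ and $B=B^*H^{-1}$.

Write $\hat\varepsilon=\varepsilon+w$. The vector $w$ is conditionally fixed, with $\|w\|^2=O_p(NT\delta^2)$. By (E.2), $\sum_jP_{jj}w_j^2=O_p(\varsigma)$. A variance calculation then gives $\sum_jP_{jj}w_j\varepsilon_j=O_p(\sqrt\varsigma)$. The numerator of $Z$ therefore equals
$$\sum_{j\ne k}P_{jk}\varepsilon_j\varepsilon_k+\|\theta+Pq\|^2+O_p(\|\theta+Pq\|)+O_p(\varsigma). \tag{E.4}$$

*Part 3: The limit.* Let $\sigma_j^2$ be the conditional variance of $\varepsilon_j$. The first term of (E.4) has conditional variance
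$$v_0=2\sum_{j\ne k}P_{jk}^2\sigma_j^2\sigma_k^2.$$
By (E.2), $\sum_{j\ne k}P_{jk}^2=\mathrm{rank}(P)-\sum_jP_{jj}^2=m(1+o_p(1))$. So $v_0\asymp m$.

We use the following consequence of de Jong (1987, Theorem 5.2). Take independent standardized variables with uniformly bounded fourth moments, and symmetric zero-diagonal matrices $Y$ with $\|Y\|/\|Y\|_F\to0$. Then the standardized quadratic form is asymptotically standard normal. Our matrix $(P_{jk}\sigma_j\sigma_k)_{j\ne k}$ has bounded norm and Frobenius norm of order $\sqrt m$. So the theorem applies conditionally, and hence unconditionally.

*Part 4: The denominator.* Let $\hat v$ be the squared denominator of $Z$. Let $v_1$ be the same expression with $\varepsilon$ in place of $\hat\varepsilon$. Then $v_1$ has conditional mean $v_0$ and variance at most $C\sum_jP_{jj}^2\le Cm$, so $v_1/v_0\to_p1$.

The triangle inequality, $\sum_jP_{jk}^2=P_{kk}$ and $P_{jk}^2\le P_{jj}P_{kk}$ give
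$$|\sqrt{\hat v}-\sqrt{v_1}|\le C\Big(\sum_{j,k}P_{jk}^2\varepsilon_j^2w_k^2\Big)^{1/2}+C\sum_jP_{jj}w_j^2=O_p(\varsigma).$$
Thus $\hat v/v_0\to_p1$. Claims (i) and (ii) now follow from (E.3) and (E.4).

*Part 5: Claim (iii).* We use the mixture method of Ingster and Suslina (2003). Let $n=Np$, let $\sigma$ be a vector of $n$ independent random signs, and draw
$$a=\tau M_B\sigma,\qquad \tau^2=\frac{2\epsilon_N}{T\sqrt n}.$$
Since $E\|\bar B'\sigma\|^2=K$, we have $T\|a\|^2\ge\epsilon_N\sqrt n$ w.p.a.1. Since $p\|a\|^2\to0$, these alternatives are admissible.

Reveal $F$, and let $Y=M_B(\frac1T\sum_tG_t)M_B$. With $\tilde\sigma$ an independent copy of $\sigma$, the second moment of the likelihood ratio under $a=0$ is
$$E\exp(T\tau^2\sigma'Y\tilde\sigma)\le\exp\big(T^2\tau^4\|Y\|^2n/2\big)\le\exp(C\epsilon_N^2)\to1.$$
So the total variation distance between the mixture and the null tends to zero. ∎

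### E.1 Technical Lemma

**Lemma E.1.** Under the conditions of Theorem 4.1, both the pilot and the test sample satisfy Assumptions 2.1 and 2.2.

*Proof.* Use a superscript $\circ$ for either sample, and condition on the covariates. Only the lower bounds on $Q_t^\circ$ and $\kappa^\circ$ need proof.

Since $\sum_i\|B_i'x_{it}\|^4\le CpN$, Hoeffding's inequality gives
$$\max_t\|Q_t^\circ-Q_t/2\|=O_p\big(\sqrt{p\log T/N}\big)=o_p(1).$$
Lemma B.1 gives $\|\frac1T\sum_t(G_t^\circ-G_t/2)\|=o_p(1)$.

Let $Y_t=(G_t^\circ-G_t/2)\bar B$. Then $\|Y_t\|^2\le Cp$, and independence of the coins gives $EY_tY_t'\preceq CpG_t/N$. By Lemma B.1 again, $\|\frac1T\sum_tY_tY_t'\|=o_p(1)$.

Substitute these three bounds into
$$J^\circ=\frac1T\sum_t\big\{G_t^\circ-G_t^\circ\bar B(Q_t^\circ)^{-1}\bar B'G_t^\circ\big\},$$
and use $\|\frac1T\sum_tG_t\bar B\bar B'G_t\|\le C$. This gives $\|J^\circ-J/2\|=o_p(1)$, so $\kappa^\circ\ge\kappa/2-o_p(1)$. ∎
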